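# ON THE FRACTION OF OPTIMAL DECREASE ATTAINABLE BY QUASI-NORMAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente showed that, for discretized optimal control problems, one solve with the linearized state equation gives some fraction of optimal decrease on the trust-region subproblem for the linearized constraints. This paper asks how large a fraction can be obtained with a given amount of work.

Let the Jacobian $A=(C_y\;\,C_u)$ satisfy $\|C_y^{-1}\|\le1$ and $\|A\|\le\kappa$, and let the associated null-space basis have norm at most $\nu$. Suppose that $A$ is accessible only through $2p$ state or adjoint solves and $2q$ products, where $p,q\ge1$. In exact arithmetic, the largest fraction that a deterministic or randomized method can guarantee in all dimensions is, up to absolute constants,
$$\min\Big\{1,\ \Big(\frac{pq}{\kappa}\Big)^{2/3},\ \Big(\frac q\kappa\Big)^{2/3}+\frac{\min\{p,q\}}{\nu}\Big\}.$$
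This largest fraction is asymptotic to $(16pq/\kappa)^{2/3}$ when $\nu(pq/\kappa)^{2/3}\to0$. If $C_u=0$, minimization over an extended Krylov subspace attains it exactly.

**Key words.** Equality-constrained optimization, trust regions, quasi-normal component, fraction of optimal decrease, extended Krylov subspaces, oracle complexity

**AMS subject classification.** 49M37, 65F10, 90C30, 90C60

## 1. Introduction

Many trust-region algorithms for minimizing $f(x)$ subject to $C(x)=0$ split each step into a quasi-normal and a tangential component (see Dennis, El-Alem, and Maciel [6]). The quasi-normal component is an approximate solution of
$$\text{minimize }\ \tfrac12\|As-c\|^2\quad\text{subject to }\ \|s\|\le\delta, \tag{1.1}$$
where $A=\nabla C(x)^T\in\mathbb R^{m\times n}$ and $c=-C(x)$. In discretized optimal control problems the variables are states and controls, and $A=(C_y\;\,C_u)$ with $C_y$ nonsingular. Typically one can multiply by $A$ and $A^T$ and solve with $C_y$ and $C_y^T$. The shifted systems needed by the algorithm of Moré and Sorensen [13] are not state equations, and a solver for them may be unavailable.

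Dennis and Vicente [7, Theorem 7.1] proved that a truncated solution of the linearized state equation nevertheless gives a fraction of the optimal decrease in (1.1). In the normalization $\|C_y^{-1}\|\le1$, $\|A\|\le\kappa$, their proof yields a fraction of order $\kappa^{-3}$. Since $\kappa$ usually grows under mesh refinement, it is natural to ask for the best fraction that a given number of solves and products can guarantee.

Methods that use only products are well understood. Yuan [17] proved that truncated conjugate gradients, run to termination, give half of the optimal decrease on strictly convex subproblems. Carmon and Duchi [4] obtained sharp rates for the Lanczos method of Gould, Lucidi, Roma, and Toint [10]. Lower bounds for deterministic methods go back to Nemirovski and Yudin [14]. For randomized methods see Chewi et al. [5], Dereziński, Epperly, and Meyer [8], and Shamir [16]. None of these lower bounds allows linear solves.

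Less is known when solves and products are combined. Byrd, Schnabel, and Shultz [3] minimized over the span of the gradient and the Newton direction, and observed that the fraction obtained can be arbitrarily small. The work closest to ours is that of Al Daas and Gould [1], who solve trust-region subproblems in the extended Krylov subspaces of Druskin and Knizhnerman [9]. Following Knizhnerman and Simoncini [11], they prove linear convergence for each fixed shift. This corresponds to $C_u=0$, and such rates suggest that $\mathcal O(\sqrt\kappa)$ operations give a fixed fraction in that case. We know of no earlier lower bound for methods with both operations, and of no sharp analysis in which only the state block can be inverted.

We determine the best fraction for every budget of $2p$ solves and $2q$ products with $p,q\ge1$. Let $\nu$ bound the norm of the null-space basis used in [7]. Up to absolute constants, the answer is
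$$\Lambda(p,q)=\min\Big\{1,\ \Big(\frac{pq}{\kappa}\Big)^{2/3},\ \Big(\frac q\kappa\Big)^{2/3}+\frac{\min\{p,q\}}{\nu}\Big\}. \tag{1.2}$$
For bounded $\nu$, only the product $pq$ matters, and we find the exact leading constant as $pq/\kappa\to0$. For $\nu\ge\kappa^{2/3}q^{1/3}$, all solves after the first improve the guarantee by at most a constant factor. These are worst-case statements over all dimensions, in exact arithmetic.

Norms are $\ell_2$ norms, and $\preceq$ is the semidefinite order. We write $\mathcal K_d(G,g)=\operatorname{span}\{g,Gg,\dots,G^{d-1}g\}$, and $T_d$ is the Chebyshev polynomial of degree $d$.

Section 2 states the assumptions and the class of methods. Section 3 constructs the steps, and Section 4 limits what any method can do. The main theorems and their consequences are collected in Section 5.

## 2. Subproblem and general assumptions

**2.1. Instances and methods.** An instance of (1.1) is a triple $(A,c,\delta)$ with $c\ne0$, $\delta>0$, and arbitrary dimensions $m<n$. The decrease given by a step $s$ is the concave function
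$$D(s)=\|c\|^2-\|As-c\|^2=2c^TAs-\|As\|^2 .$$
For a subspace $V$, let $D_V=\max\{D(s):s\in V,\ \|s\|\le\delta\}$. The optimal decrease is $D_*=D_{\mathbb R^n}$.

Fix $\kappa,\nu\ge1$. An instance is *admissible* if it satisfies the following conditions.

**General assumptions**

**A.1** $\|C_y^{-1}\|\le1$ and $\|A\|\le\kappa$.

**A.2** The null-space basis $W=\begin{pmatrix}-C_y^{-1}C_u\\ I\end{pmatrix}$ satisfies $\|W\|\le\nu$.

These are the bounds assumed in [7], after $A$ and $c$ are scaled by a common factor. Put $S=AA^T$ and $Y=C_yC_y^T$. Since $\|C_y^{-1}A\|^2=1+\|C_y^{-1}C_u\|^2=\|W\|^2$, we have
$$\|C_y^{-1}As\|\le\nu\|s\|\quad\text{and}\quad I\preceq Y\preceq S\preceq\nu^2Y. \tag{2.1}$$

A *solve* returns $C_y^{-1}v$ or $C_y^{-T}v$. A *product* returns $Av$ or $A^Tv$. For integers $p,q\ge1$, a *$(p,q)$-method* receives $c,\delta,\kappa,\nu$ and the dimensions, uses at most $2p$ solves and $2q$ products, and returns a step with $\|s\|\le\delta$. It may choose its queries and their order by any measurable adaptive rule, and it may use random numbers.

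The method *guarantees* the fraction $\beta$ if $\mathbb E\,D(s)\ge\beta D_*$ on every admissible instance. We denote by $\beta(p,q)$ the supremum of the fractions guaranteed by $(p,q)$-methods.

For comparison, the step of [7] is $\varsigma(C_y^{-1}c,0)$ with $\varsigma=\min\{1,\delta/\|C_y^{-1}c\|\}$. Its decrease is $\varsigma(2-\varsigma)\|c\|^2$. Also $D_*\le t(2-t)\|c\|^2$, where $t=\min\{1,\kappa\delta/\|c\|\}\le\kappa\varsigma$. The step therefore gives the fraction $1/\kappa$. This order is exact: for $C_y=\operatorname{diag}(1,\kappa)$, $C_u=0$, $c=(1,1)^T$, and $\delta\to0$, its fraction tends to $2\kappa/(1+\kappa^2)$.

**2.2. The penalized decrease.** For $\gamma>0$ let
$$\Phi_V(\gamma)=\max_{s\in V}\big\{D(s)-\gamma\|s\|^2\big\},\qquad \Phi=\Phi_{\mathbb R^n}.$$
Lagrangian duality gives
$$D_V=\inf_{\gamma>0}\big\{\Phi_V(\gamma)+\gamma\delta^2\big\}. \tag{2.2}$$
For $\alpha>0$, direct maximization gives
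$$\max_s\big\{2c^TAs-\alpha\|As\|^2-\gamma\|s\|^2\big\}=c^T(\alpha I+\gamma S^{-1})^{-1}c. \tag{2.3}$$
These identities reduce estimates of the decrease to scalar inequalities.

**Lemma 2.1.** *Let $b,\gamma>0$ and write $\xi=\gamma/(bx)$. If $f(x)\ge b/(1+\xi)$ for all $x>0$, then $c^Tf(S)c+\gamma\delta^2\ge bD_*$.*

*Proof.* By (2.3), $c^Tf(S)c\ge b\,\Phi(\gamma/b)$. By (2.2), $\Phi(\gamma/b)+\gamma\delta^2/b\ge D_*$. □

## 3. Construction of the steps

Throughout this section the instance is admissible. We begin with a form of the Chebyshev estimate that remains informative when the degree is far too small for convergence.

**Lemma 3.1.** *For $d\ge1$ and $\epsilon\in(0,1)$ there is a polynomial $P$ of degree $d-1$ such that, on $[0,1]$,*
$$tP(t)\le2\quad\text{and}\quad 2P(t)-tP(t)^2\ge\Big(\frac t\epsilon+\frac1{4d^2(1-\epsilon)}\Big)^{-1}. \tag{3.1}$$
*Hence, if $0\preceq G\preceq\sigma I$, the vector $v=\sigma^{-1}P(G/\sigma)g\in\mathcal K_d(G,g)$ satisfies*
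$$2g^Tv-v^TGv\ge g^T\Big(\frac G\epsilon+\frac{\sigma I}{4d^2(1-\epsilon)}\Big)^{-1}g. \tag{3.2}$$

*Proof.* Choose $\varphi>0$ with $\tanh^2(2d\varphi)=\epsilon$, and put $\eta=\tanh^2\varphi$. Define
$$R(t)=\sqrt{1-\epsilon}\;T_d\Big(\frac{1+\eta-2t}{1-\eta}\Big).$$
Since $(1+\eta)/(1-\eta)=\cosh2\varphi$, we have $R(0)=1$. On $[\eta,1]$ we have $1-R^2\ge\epsilon$. On $[0,\eta]$ the function $R$ is positive and convex, so $1-R^2$ is concave and at least $\epsilon t/\eta$. Moreover, $\epsilon/(1-\epsilon)=\sinh^2(2d\varphi)\ge4d^2\eta$. Thus
$$1-R(t)^2\ge\min\{\epsilon,\ 4d^2(1-\epsilon)t\}\quad\text{on }[0,1].$$
The polynomial $P=(1-R)/t$ satisfies $2P-tP^2=(1-R^2)/t$, and (3.1) follows. Diagonalizing $G$ gives (3.2). □

**3.1. A subspace step.** Let $V=V_1+V_2$, where
$$V_1=\mathcal K_q(A^TA,A^Tc),\qquad V_2=\big\{(C_y^{-1}r,0):\ r\in\mathcal K_p(Y^{-1},c)\big\}.$$
Spanning vectors of $V$ and their images under $A$ are obtained with $2q$ products and $2p-1$ solves. Maximizing $D$ over $\{s\in V:\|s\|\le\delta\}$ is therefore a $(p,q)$-method. We call the result the *subspace step*.

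**Lemma 3.2.** *(i) If $0<b\le\min\{1,(16pq/\kappa)^{2/3}\}$ and $0<\epsilon<1$, then*
$$D_V\ge\frac{(1-\epsilon)^2}{1+\omega}\,bD_*,\qquad\text{where }\ \omega=\max\Big\{\frac{2b}{\epsilon^2},\frac{\nu^2b^2}{\epsilon}\Big\}.$$
*(ii) If $b\le\min\{1/\nu,(pq/\kappa)^{2/3}\}$ or $b\le\min\{1,(q/\kappa)^{2/3}\}$, then $D_V\ge bD_*/36$.*

*Proof.* Fix $\gamma>0$ and let $s=s_1+s_2$ with $s_i\in V_i$. The inequality $\|v+w\|^2\le\|v\|^2/(1-\epsilon)+\|w\|^2/\epsilon$ shows that $D(s)-\gamma\|s\|^2$ is at least
$$\Big[2c^TAs_1-\frac{\|As_1\|^2}{1-\epsilon}-\frac{\gamma\|s_1\|^2}{\epsilon}\Big]+\Big[2c^TAs_2-\frac{\|As_2\|^2}{\epsilon}-\frac{\gamma\|s_2\|^2}{1-\epsilon}\Big].$$
Apply (3.2) to the first bracket with
$$G=\frac{A^TA}{1-\epsilon}+\frac\gamma\epsilon I,\qquad g=A^Tc,\qquad \sigma=\frac{\kappa^2}{1-\epsilon}+\frac\gamma\epsilon,\qquad d=q.$$
Apply it to the second bracket, in the variable $r=As_2$, with
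$$G=\frac I\epsilon+\frac{\gamma Y^{-1}}{1-\epsilon},\qquad g=c,\qquad\sigma=\frac1\epsilon+\frac\gamma{1-\epsilon},\qquad d=p.$$
Using $Y^{-1}\preceq\nu^2S^{-1}$ and the fact that inversion reverses the order, we obtain
$$\Phi_V(\gamma)\ge(1-\epsilon)^2\,c^T\big(f_1(S)+f_2(S)\big)c,$$
where
$$\frac1{f_1(x)}=\frac1\epsilon+\frac{2\gamma}{\epsilon^2x}+\frac{\kappa^2}{4q^2x},\qquad \frac1{f_2(x)}=\frac2{\epsilon^2}+\frac{\gamma\nu^2}{\epsilon x}+\frac\gamma{4p^2}.$$

Put $\xi=\gamma/(bx)$, $\alpha_1=b\kappa^2/(4q^2x)$, and $\alpha_2=b\gamma/(4p^2)$. Then
$$\frac b{f_i}\le\omega(1+\xi)+\alpha_i\quad\text{and}\quad\alpha_1\alpha_2\le16\xi\le4(1+\xi)^2. \tag{3.3}$$
The numbers $X_i=(1+\xi)/\alpha_i$ have product at least $1/4$, so their sum is at least $1$. Therefore
$$\frac{1+\xi}{b}(f_1+f_2)\ge\frac{X_1}{1+\omega X_1}+\frac{X_2}{1+\omega X_2}\ge\frac{X_1+X_2}{1+\omega(X_1+X_2)}\ge\frac1{1+\omega}.$$
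Lemma 2.1 and (2.2) prove (i).

The first case of (ii) follows by taking $\epsilon=1/2$, since then $\omega\le8$. In the second case take $\epsilon=1/2$ and use $Y^{-1}\preceq I$ in place of $Y^{-1}\preceq\nu^2S^{-1}$. This allows $1/f_2=8+9\gamma/4$. Now (3.3) holds with $\omega=8$ and $\alpha_2=9b\gamma/4$, and the same argument applies. □

**3.2. Steps that use the null space.** To go beyond the restriction $b\le1/\nu$, we change the controls and let the state solver compensate for the change. An inner polynomial preconditioner allows more solves than products to be used. Separating two operation counts by an inner iteration is also the idea of gradient sliding (Lan and Ouyang [12]).

**Lemma 3.3.** *Let $\gamma>0$ and let $j,l\ge1$ be integers. With at most $2jl$ solves and $2j$ products one can compute $s$ and $As$ such that $D(s)-\gamma\|s\|^2\ge c^Tf_3(S)c$, where*
$$\frac1{f_3(x)}=12+\frac{2\gamma}{(jl)^2}+\Big(2+\frac{9\nu^2}{j^2}\Big)\frac\gamma x .$$

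*Proof.* Write $s=Tv=(C_y^{-1}r,0)+Wu$, where $v=(r,u)$. The map $T$ is invertible and $As=r$. Hence
$$D(s)-\gamma\|s\|^2=2g^Tv-v^THv,\qquad g=(c,0),\quad H=\operatorname{diag}(I,0)+\gamma T^TT.$$
Let $P_d$ be the polynomial of Lemma 3.1 for $\epsilon=1/2$. By (3.1), $t/2\le1/P_l(t)\le4t+l^{-2}$ on $[0,1]$. Put $G=I+\gamma Y^{-1}$ and $E=(1+\gamma)P_l(G/(1+\gamma))^{-1}$. Then
$$\tfrac12G\preceq E\preceq4G+(1+\gamma)l^{-2}I.$$
Let $Q=\operatorname{diag}(4E,2\gamma\nu^2I)$. Since $v^THv\le2r^TGr+2\gamma\nu^2\|u\|^2$, we have $H\preceq Q$. From (2.1) and $\|u\|\le\|s\|$ we also get
$$\frac{v^TQv}{2j^2}\le\Big(10+\frac{2\gamma}{(jl)^2}\Big)\|As\|^2+\frac{9\gamma\nu^2}{j^2}\|s\|^2. \tag{3.4}$$

Now take $v=P_j(Q^{-1}H)Q^{-1}g$. By (3.2), applied to $Q^{-1/2}HQ^{-1/2}$ and $Q^{-1/2}g$, its penalized decrease is at least
$$g^T\Big(2H+\frac Q{2j^2}\Big)^{-1}g=\max_w\Big\{2g^Tw-2w^THw-\frac{w^TQw}{2j^2}\Big\}.$$
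By (3.4) and (2.3), this is at least $c^Tf_3(S)c$.

We apply $Q^{-1}$ a total of $j$ times, at $2(l-1)$ solves each. We apply $T$ or $T^T$ a total of $2j-1$ times, at one solve and one product each. □

This step depends on $\gamma$, and a suitable $\gamma$ is not known in advance. The following algorithm estimates it from the decrease already obtained.

**Algorithm 3.1 (Quasi-normal component).**

**1** Compute the subspace step $s$ and set $d_1=D(s)$. Let $J$ be the largest power of two not exceeding $\min\{p,q\}$, and set $l=\lfloor p/J\rfloor$.

**2** For $j=2,4,\dots,J$ do

- **2.1** Set $\gamma=52\,d_{j/2}/\delta^2$.
- **2.2** Compute the step of Lemma 3.3 and the maximizer of $D-\gamma\|\cdot\|^2$ on $V_1$. Let $\tilde s$ be the one with the larger penalized decrease.
- **2.3** If $\|\tilde s\|>\delta$, scale $\tilde s$ to length $\delta$. Replace $s$ by $\tilde s$ if $D(\tilde s)>D(s)$. Set $d_j=D(s)$.

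**Theorem 3.1.** *Algorithm 3.1 is a deterministic $(3p,3q)$-method, and it guarantees the fraction $\Lambda(p,q)/244$.*

*Proof.* Step 2 uses at most $4Jl\le4p$ solves and $4J\le4q$ products, which proves the first claim. Put
$$b_j=\min\{1,\ j/\nu,\ (jlq/\kappa)^{2/3}\}.$$
We show by induction that $d_j\ge b_jD_*/104$. For $j=1$ this follows from Lemma 3.2(ii).

Consider stage $j\ge2$, and write $b=b_j$ and $\xi=\gamma/(bx)$. By (3.2) with $\epsilon=1/2$,
$$\Phi_{V_1}(\gamma)\ge c^Tf_0(S)c,\qquad \frac1{f_0(x)}=2+\frac{3\gamma}x+\frac{\kappa^2}{2q^2x}.$$
The definition of $b$ gives
$$\frac b{f_0}\le12(1+\xi)+\frac{b\kappa^2}{2q^2x},\qquad\frac b{f_3}\le12(1+\xi)+\frac{2b\gamma}{(jl)^2}.$$
The last terms of these two bounds have product at most $\xi$, so one of them is at most $1+\xi$. Thus $f_0+f_3\ge b/(13(1+\xi))$. By Lemma 2.1, the vector chosen in Step 2.2 satisfies
$$D(\tilde s)-\gamma\|\tilde s\|^2\ge(bD_*-\gamma\delta^2)/26. \tag{3.5}$$

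If $bD_*\le104\,d_{j/2}$, there is nothing to prove. Otherwise the right side of (3.5) exceeds $2d_{j/2}$, and so does $D(\tilde s)$. If $\tilde s$ has to be scaled, concavity shows that the scaled step has decrease at least
$$\frac{\delta}{\|\tilde s\|}D(\tilde s)\ge\gamma\delta\|\tilde s\|\ge\gamma\delta^2\ge2d_{j/2}.$$
In both cases $d_j\ge2d_{j/2}$. Since $b_j\le2b_{j/2}$, the induction is complete.

Finally, $J\ge\min\{p,q\}/2$ and $Jl\ge p/2$. With Lemma 3.2(ii), this gives
$$\Lambda(p,q)\le\min\{1,(q/\kappa)^{2/3}\}+2b_J\le(36+208)\,d_J/D_*.\qquad\square$$

## 4. Limits for all methods

**4.1. Reduction to a subspace.** Let $E_1,E_2,E_3$ be the spaces of constraint values, states, and controls. Call the maps $C_y,C_y^T,C_u,C_u^T$ *product factors*, and the maps $C_y^{-1},C_y^{-T}$ *solve factors*. Each acts between two of these three spaces.

Let $\mathcal R_i(k,l)\subset E_i$ be spanned by the images of $c$ under compositions with at most $k$ solve factors and $l$ product factors. The *reachable subspace* is $\mathcal R=\mathcal R_2(2p,2q)\times\mathcal R_3(2p,2q)$. The next lemma adapts the Krylov simulation arguments of [5], [16] to these maps.

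**Lemma 4.1.** *Every admissible instance satisfies $\beta(p,q)\le D_{\mathcal R}/D_*$.*

*Proof.* Take $M$ copies of each space. We regard elements of $E_i\otimes\mathbb R^M$ as matrices with $M$ columns, with the Frobenius norm, and let the factors act by left multiplication. The right-hand side is $ce_1^T$, where $e_1$ is the first unit vector of $\mathbb R^M$. The decrease of a step $\hat s$ is at most $D(\hat se_1)$, and the optimal decrease is still $D_*$.

Choose independent Haar-distributed orthogonal maps $U_i$ of the three enlarged spaces. Present a given method with the blocks $U_1C_yU_2^T$ and $U_1C_uU_3^T$, the vector $U_1(ce_1^T)$, and the radius $\delta$. This instance is admissible. Fix the random numbers of the method.

We reveal each $U_i$ on a growing subspace $L_i$, using two operations.

(a) To reveal $U_ix$ for a known $x$, add $x$ to $L_i$.

(b) To reveal $U_i^Tv$ for a known $v\notin U_iL_i$, consider the normalized component of $v$ orthogonal to $U_iL_i$. Its preimage is uniform on the unit sphere of $L_i^\perp$. Generate this preimage as the normalized projection of a fresh standard Gaussian matrix. The effect is to add that matrix to $L_i$.

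By invariance of Haar measure, after each operation the $U_i$ remain conditionally independent and uniform among the orthogonal extensions of what has been revealed.

We start by applying (a) to $ce_1^T$. A query is answered by applying (b) to the blocks of the query vector, then the appropriate factors, and then (a). At the end we apply (b) to the blocks of the output.

At most $4(p+q)+2$ Gaussian matrices are used. Draw that many for each space in advance, and let $Z\subset\mathbb R^M$ be the span of all their rows. Left multiplication preserves the property of having all rows in $Z$. By induction, after $k$ solves and $l$ products,
$$L_i\subset\mathcal R_i(k,l)\otimes e_1+E_i\otimes Z.$$
In unrotated coordinates, the output $\hat s$ is therefore the sum of $ve_1^T$, with $v\in\mathcal R$, and a matrix with rows in $Z$.

Let $f$ be the projection of $e_1$ onto $Z^\perp$. Then
$$\hat sf\in\mathcal R,\qquad\|\hat sf\|\le\delta,\qquad\|\hat se_1-\hat sf\|\le\delta\|e_1-f\|.$$
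The law of $Z$ is rotation invariant and its dimension is bounded independently of $M$. Hence $\mathbb E\|e_1-f\|^2=\mathcal O(1/M)$. Since $D$ is Lipschitz on the ball, the expected decrease is at most $D_{\mathcal R}+\mathcal O(M^{-1/2})$, uniformly in the random numbers of the method. After averaging over those numbers, some choice of the $U_i$ obeys the same bound. Let $M\to\infty$. □

The two examples below use two classical facts (see Rivlin [15]).

**(F1)** A polynomial $R$ of degree at most $d$ satisfies Markov's inequality $\max|R'|\le(2d^2/L)\max|R|$ on any interval of length $L$.

**(F2)** Consider a finite-dimensional space of real functions that are continuous on a compact set $X$. A linear functional bounded by $L\max_X|F|$ can be written as a finite sum $\sum w_iF(x_i)$, with $x_i\in X$ and $\sum|w_i|\le L$.

**4.2. An example without controls.** Here the useful decrease lies at one intermediate singular value. Small components of $c$ at other singular values prevent the method from isolating it.

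**Lemma 4.2.** *Let $b=(16pq/\kappa)^{2/3}\le1$, $\gamma=16p^2/b$, and $x_0=\gamma/b$. Then $x_0\in[1,\kappa^2]$, and every $R\in\operatorname{span}\{x^{-p},\dots,x^q\}$ satisfies*
$$|R(-\gamma)-R(x_0)|\le\frac b4(1+2b)\max_{[1,\kappa^2]}|R|.$$

*Proof.* The first claim follows from $\kappa^2=256p^2q^2/b^3$. Normalize the maximum to $1$. Write $R(x)=R_1(x)+R_2(1/x)-a$, where $R_1,R_2$ are polynomials of degrees at most $q,p$ and $R_1(0)=R_2(0)=a$. Let $\mu$ be the larger of $\max_{[0,\kappa^2]}|R_1|$ and $\max_{[0,1]}|R_2|$. By (F1), on these intervals,
$$|R_1'|\le2q^2\mu/\kappa^2,\qquad|R_2'|\le2p^2\mu.$$

Put $\bar x=p\kappa/q\in[1,\kappa^2]$. On $[\bar x,\kappa^2]$ we have $|R_1|\le1+2p^2\mu/\bar x$. Extending this bound to $[0,\bar x]$ adds at most $2q^2\mu\bar x/\kappa^2$. Likewise $|R_2|\le1+2q^2\mu\bar x/\kappa^2$ on $[1/\bar x,1]$, and extension to $[0,1/\bar x]$ adds at most $2p^2\mu/\bar x$. Hence $\mu\le1+4pq\mu/\kappa$, so $\mu\le(1-b/4)^{-1}$.

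Next, note that
$$\frac{2q^2x_0}{\kappa^2}=\frac{2p^2}{\gamma}=\frac b8,\qquad\frac{2q^2\gamma}{\kappa^2}=\frac{2p^2}{x_0}=\frac{b^2}8.$$
The derivative bounds give $|R(x_0)-a|\le\mu(b+b^2)/8$. Repeated use of (F1) in the Taylor expansions of $R_1$ and $R_2$ at zero gives
$$|R(-\gamma)-a|\le\mu\big(e^{b^2/8}+e^{b/8}-2\big).$$
Since $e^t-1\le t+t^2$ on $[0,1]$, the sum of the two bounds is at most $\mu\frac b4(1+\frac98b)\le\frac b4(1+2b)$. □

**Theorem 4.1.** *If $b=(16pq/\kappa)^{2/3}\le1$, then $\beta(p,q)\le b(1+2b)$ for every $\nu\ge1$.*

*Proof.* By Lemma 4.2 and (F2), there are nodes $x_1,\dots,x_N\in[1,\kappa^2]$ and weights such that
$$R(-\gamma)=\sum_{i=0}^Nw_iR(x_i),\qquad w_0=1,\qquad\sigma:=\sum_{i=0}^N|w_i|\le1+\frac b4(1+2b),$$
for all $R$ in that lemma. Define an admissible instance by
$$C_y=\operatorname{diag}(\sqrt{x_i}),\qquad C_u=0,\qquad c_i=\sqrt{|w_i|(1+\gamma/x_i)},\qquad\delta=\frac1{2\sqrt{x_0}}.$$
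A step of length $\delta$ along coordinate $0$ shows that $D_*\ge c_0-1/4\ge3/4$.

Every $s\in\mathcal R$ has the form $(C_yP(Y)c,0)$ with $P\in\operatorname{span}\{x^{-p},\dots,x^{q-1}\}$. The function $R=1-(x+\gamma)P$ has $R(-\gamma)=1$. The Cauchy–Schwarz inequality then gives $\sum|w_i|R(x_i)^2\ge1/\sigma$. Thus
$$D(s)-\gamma\|s\|^2=\sum_{i=0}^N|w_i|\big(1-R(x_i)^2\big)\le\sigma-\frac1\sigma\le\frac b2(1+2b).$$
Since $\gamma\delta^2=b/4$, we get $D_{\mathcal R}\le3b/4+b^2$. Apply Lemma 4.1. □

**4.3. An example with a large null-space basis.** In this example a small change in one control removes the whole residual. A reachable step that changes this control must also change others, and these either violate further constraints or require a long state correction.

We need a Bernstein inequality for rational functions of the type proved by Borwein, Erdélyi, and Zhang [2]. We include the classical zero-counting proof because the location of the nodes matters.

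**Lemma 4.3.** *Let $k,l\ge0$ be integers with $k+l\ge1$, let $Z,a>0$, and let $L\ge2(k+l)/Z+2k/a$. There is a finite set $X\subset\{z\in\mathbb R:1/L\le|z|\le Z\}$ such that*
$$|F'(0)|\le L\max_X|F|$$
*whenever $F(z)=Q(z)/(z^2+a^2)^k$, where $Q$ is a real polynomial of degree at most $2(k+l)$ with $Q(0)=0$.*

*Proof.* Choose $\rho\in(0,1)$ with $(1-\rho)^2/(4\rho)=a^2/Z^2$. Put $w=e^{i\theta}$, $z=Z\sin\theta$, and $d=2(k+l)$. Then $|1-\rho w^2|^2$ is a constant multiple of $z^2+a^2$. Define a continuous function $\psi$ by $\psi(0)=0$ and
$$e^{i\psi(\theta)}=w^{2l}\Big(\frac{w^2-\rho}{1-\rho w^2}\Big)^k.$$
Its derivative satisfies
$$0<\psi'(\theta)=2l+\frac{2k(1-\rho^2)}{|1-\rho w^2|^2}\le2l+2k\sqrt{1+Z^2/a^2}\le ZL.$$

The function $\sin\psi$ takes the values $\pm1$ alternately at $2d$ points $\theta_i$ in each period. Let $X=\{Z\sin\theta_i\}$. Since $\psi$ maps $\pi\mathbb Z$ into $\pi\mathbb Z$, each $\theta_i$ has distance at least $\pi/(2ZL)$ from $\pi\mathbb Z$. Hence $|Z\sin\theta_i|\ge1/L$.

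If the inequality fails, scale $F$ so that $\max_X|F|<1$ and $F'(0)>L$. The difference $\sin\psi(\theta)-F(Z\sin\theta)$ alternates in sign at the points $\theta_i$. Between the two points adjacent to $0$ it goes from negative to positive, yet it vanishes at $0$ with negative derivative. It therefore has at least $2d+2$ zeros in a period. This is impossible, because its product with $|1-\rho w^2|^{2k}$ is a nonzero trigonometric polynomial of degree at most $d$. □

**Theorem 4.2.** *Let $b=(q/\kappa)^{2/3}+\min\{p,q\}/\nu$. Then $\beta(p,q)\le60b$.*

*Proof.* We may assume $b\le1/2$. Note that $\nu\ge1/b$ and $\kappa^2\ge b^{-3}$. Put $h=b^{-1/2}$, $\mu=\nu/2\ge1$, $a=\mu h$, and $L=8b^{3/2}$. Make the following choices.

- If $p\le q$, let $Z=\kappa/2$, $y(z)=(h^2+z^2/\mu^2)^{1/2}$, and $(k,l)=(p+1,q-1)$.
- If $p>q$, let $Z=\min\{\kappa/2,a\}$, $y(z)=h$, and $(k,l)=(0,q)$.

In both cases
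$$\frac{2(k+l)}Z+\frac{2k}a\le\frac{8q}\kappa+\frac{8\min\{p,q\}}{\nu h}\le L,$$
and for $|z|\le Z$,
$$\max\{h,|z|/\mu\}\le y(z)\le h+|z|/\mu. \tag{4.1}$$

Let $\mathcal P$ be spanned by the constant $1$ and the functions $z^{2\alpha}y(z)^{2\alpha'}$ with integers $1\le\alpha\le q-1$ and $-p\le\alpha'\le q-1-\alpha$. For $P\in\mathcal P$, the function $F(z)=zP(z)h^2/y(z)^2$ is covered by Lemma 4.3, and $F'(0)=P(0)$. By (F2) there are nodes $z_1,\dots,z_N$ with $1/L\le|z_i|\le Z$ such that, writing $y_i=y(z_i)$,
$$P(0)=\sum_{i=1}^Nw_i\,z_iP(z_i)\frac{h^2}{y_i^2}\quad\text{for all }P\in\mathcal P,\qquad\sum_{i=1}^N|w_i|\le L. \tag{4.2}$$

*The instance.* Index constraints, states, and controls by $0,\dots,N$. Let $c=(1,0,\dots,0)^T$. Define $g$ by $g_0=1$ and $g_i=(|w_i|/L)^{1/2}$, so that $\sum_{i\ge1}g_i^2\le1$. Set $z_0=0$ and
$$C_y=\operatorname{diag}(1,y_1,\dots,y_N),\qquad C_u=\frac{cg^T}{4b}+\operatorname{diag}(z_0,\dots,z_N),\qquad\delta=4b.$$
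The instance is admissible, because $\|C_y^{-1}\|=1$ and
$$\|W\|^2\le1+\frac1{8b^2}+\mu^2\le\nu^2,\qquad\|A\|^2\le h^2+\frac1{8b^2}+2Z^2\le\kappa^2.$$
Changing control $0$ by $\delta$ solves $As=c$, so $D_*=1$.

*Reachable controls.* Consider a composition of factors that carries $c$ to the control space. Expand it by splitting each $C_u$ and $C_u^T$ into its rank-one and diagonal parts. Diagonal maps alone cannot carry $c$ to a nonzero control vector, because $z_0=0$. Hence, in every nonzero term, the last rank-one map applied produces a multiple of $g$.

The remaining maps are diagonal and lead from controls to controls. They include at most $2q-1$ product factors and $2p$ solve factors. If there are any such maps, they annihilate entry $0$ and multiply entry $i\ge1$ by $z_i^{2\alpha}y_i^{2\alpha'}$, with exponents as in the definition of $\mathcal P$. Thus the control part of any $s\in\mathcal R$ satisfies
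$$u_i=P(z_i)g_i,\quad i=0,\dots,N,\qquad\text{for some }P\in\mathcal P.$$

*The decrease.* Let $s\in\mathcal R$ with $\|s\|\le\delta$, and denote its state entries by $s_i$. Put $r=As$ and $\tau=(\sum_{i\ge1}r_i^2)^{1/2}$. For $i\ge1$ we have $z_iu_i=r_i-y_is_i$. By (4.2) and $y_i\ge h$,
$$|u_0|\le L\sum_{i\ge1}g_i\big(|r_i|+h|s_i|\big)\le L(\tau+h\delta).$$
By (4.1) and $|z_i|\ge1/L$,
$$|u_i|\le L\big(|r_i|+h|s_i|\big)+|s_i|/\mu,\qquad i\ge1.$$
Consequently
$$|g^Tu|\le2L(\tau+h\delta)+\delta/\mu\le16b^{3/2}\tau+18b\delta.$$
Since $r_0=s_0+g^Tu/(4b)$, we get $|r_0|\le4\sqrt b\,\tau+22b$. Therefore
$$D(s)\le2|r_0|-\tau^2\le44b+8\sqrt b\,\tau-\tau^2\le60b.$$
Lemma 4.1 completes the proof. □

## 5. The best fraction of optimal decrease

We can now answer the question raised in the introduction.

**Theorem 5.1.** *For all $\kappa,\nu\ge1$ and all integers $p,q\ge1$,*
$$\frac{\Lambda(p,q)}{2200}\le\beta(p,q)\le60\,\Lambda(p,q).$$
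*The lower bound is guaranteed by a deterministic method.*

*Proof.* Theorem 4.1 and $\beta(p,q)\le1$ give $\beta(p,q)\le3(16pq/\kappa)^{2/3}\le20(pq/\kappa)^{2/3}$. Together with Theorem 4.2, this proves the upper bound.

If $\min\{p,q\}\le2$, Lemma 3.2(ii) shows that the subspace step guarantees $\Lambda(p,q)/108$. Otherwise apply Theorem 3.1 with $\lfloor p/3\rfloor\ge p/5$ and $\lfloor q/3\rfloor\ge q/5$. This change reduces $\Lambda$ by a factor of at most $25^{2/3}<9$. □

When the budget is small, the constant can be identified.

**Theorem 5.2.** *If $b=(16pq/\kappa)^{2/3}\le1$, then*
$$b\big(1-4\max\{b^{1/3},\nu b\}\big)\le\beta(p,q)\le b(1+2b),$$
*and the subspace step guarantees the lower bound. If $\nu=1$, which means $C_u=0$, the worst-case fraction of the subspace step equals $\beta(p,q)$ for all $p,q,\kappa\ge1$.*

*Proof.* The upper bound is Theorem 4.1. Put $\epsilon=\max\{b^{1/3},\nu b\}$. The lower bound is trivial if $\epsilon\ge1/4$. Otherwise Lemma 3.2(i) applies with $\omega\le2\epsilon$, and $(1-\epsilon)^2/(1+2\epsilon)\ge1-4\epsilon$.

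If $C_u=0$, both $\mathcal R$ and $V$ are spanned by the vectors $(C_y^TY^ic,0)$ with $-p\le i\le q-1$. The last assertion follows from Lemma 4.1. □

A trust-region subproblem with gradient $-g$ and Hessian $I\preceq H\preceq\kappa^2I$ is the case $C_y=H^{1/2}$, $C_u=0$, $c=H^{-1/2}g$. Then $V$ is the extended Krylov subspace spanned by $H^{-p}g,\dots,H^{q-1}g$, so Theorem 5.2 applies to the subspaces used in [1]. In particular, over positive definite Hessians with condition number at most $K$, the two-dimensional step of [3] has worst-case fraction $(1+o(1))(256/K)^{1/3}$ as $K\to\infty$.

We also obtain the cost of any prescribed fraction.

**Corollary 5.1.** *Fix $\beta_0\in(0,1)$, and let one solve cost as much as $t$ products, where $1\le t\le\kappa$. Up to constants depending only on $\beta_0$, the least value of $tp+q$ for which a $(p,q)$-method guarantees $\beta_0$ is*
$$\min\big\{\kappa,\ \sqrt{t\kappa}+t\nu\big\}.$$

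*Proof.* By Theorem 5.1, such a method has $\Lambda(p,q)\ge\beta_0/60$. Up to constants, this forces either $q\ge\kappa$, or both $pq\ge\kappa$ and $p\ge\nu$. The lower bound follows.

For the upper bound, take the cheaper of
$$(p,q)=(1,\lceil\kappa\rceil)\quad\text{and}\quad(p,q)=\big(\lceil\sqrt{\kappa/t}+\nu\rceil,\ \lceil\sqrt{t\kappa}+\nu\rceil\big).$$
In both cases $\Lambda(p,q)=1$, so Algorithm 3.1 produces a number $d$ with $d\le D_*\le244d$. Choose $\eta\in(0,1)$ with $(1-\eta)^2=\beta_0$.

For any $\gamma>0$, a penalized decrease of $(1-\eta)\Phi(\gamma)$ can be reached with $\mathcal O(p)$ solves and $\mathcal O(q)$ products. Indeed, if $q\ge\kappa$ or $\gamma\ge\kappa^2/q^2$, then $A^TA+\gamma I$ has condition number at most $1+q^2$ on the range of $A^T$, and we use conjugate gradients. Otherwise $\gamma\le p^2$ and $\nu\le p\le q$. Then (3.4) with $j=p$ and $l=1$ gives $H\preceq Q\preceq24p^2H$ for the matrices of Lemma 3.3, and we use conjugate gradients preconditioned by $Q$.

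Compute such steps for $\gamma_i=(1+\eta)^i\eta d/\delta^2$, $i=0,1,\dots$, up to the first $i$ with $\gamma_i\delta^2\ge244d$. Their number depends only on $\eta$. Let $V'$ be their span. For $\gamma_{i-1}\le\gamma\le\gamma_i$,
$$\Phi_{V'}(\gamma)+\gamma\delta^2\ge(1-\eta)\big(\Phi(\gamma_i)+\gamma_i\delta^2\big)\ge(1-\eta)D_*.$$
For $\gamma<\gamma_0$ the left side is at least $(1-\eta)(D_*-\eta d)$. Beyond the last $\gamma_i$ it is at least $D_*$. By (2.2), $D_{V'}\ge\beta_0D_*$. □

The steps of Section 3 can be used in the algorithms of [6], [7]. Replacing $\delta$ by $\min\{\delta,\|c\|\}$ leaves $D_*$ unchanged, by A.1, and enforces $\|s\|\le\|c\|$. Conditions (2.1) and (2.2) of [7] then hold.

For the second-order theory of [7], one further solve gives $s'=\nu^{-1}(C_y^{-1}As,0)$. This step satisfies $\|s'\|\le\|s\|$ and, by concavity, $D(s')\ge D(s)/\nu$. Its control part is zero, so condition (2.3) of [7] holds with the adjoint multipliers by [7, Lemma 4.1].

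## 6. Concluding remarks

Theorem 5.1 determines, up to absolute constants, the fraction of optimal decrease that state solves and Jacobian products can guarantee on the subproblem for the linearized constraints. Theorem 5.2 gives the leading constant when $\nu(pq/\kappa)^{2/3}\to0$, and an exactly optimal method when $C_u=0$. By Corollary 5.1, if solves and products have equal cost, the work needed for a fixed fraction is of order $\min\{\kappa,\sqrt\kappa+\nu\}$. The norm of the null-space basis thus decides how much a state solver can help.

The limits of Section 4 concern the whole class A.1–A.2 in unrestricted dimension. They do not exclude better methods that exploit further structure, such as a symmetric positive definite state operator, or that have access to shifted solves.
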